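# How Many Bits Does Layer-Wise Inversion of a Generative Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Aberdam, Simon and Elad certify the invertibility of a ReLU generator through the sub-spark of its weight matrices. For almost all real weights, their condition asks that the number of active neurons double from one layer to the next. Stored weights take only finitely many values, and we determine how much of the guarantee survives.

Consider a layer with $N$ inputs, $M$ outputs of which $s$ are active, and $Q$ weight levels. For $s+2\le N\le s^{6/5}$ and $Q\le\sqrt s$, the best possible sub-spark has a sharp threshold at $s/M=1/Q$. Below the threshold it is $2$. Above it, it is $s-\log_Q(N/s)+O(1)$, and random weights attain this value. The proof also shows that a uniformly random $n\times n$ matrix on a $Q$-level grid is singular with probability at most $(C/Q)^n$ for all $Q\le\exp(n^{1/50})$, which is optimal up to the constant $C$.

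## 1 Introduction

Inverting a generative model means finding the latent vector that produced a given signal. Aberdam, Simon and Elad [1] treat each layer of this task as a sparse coding problem, in which the active neurons supply linear equations for the sparse layer beneath them. Their uniqueness theorem is stated in terms of the *sub-spark*, the smallest spark of a submatrix with $s$ rows. A generic real matrix with more than $s$ columns has sub-spark $s+1$, so $s$ active neurons determine $s/2$ non-zeros in the preceding layer.

The theorem is meant for trained networks, whose weights are stored with finitely many bits, and sometimes with only one or two. Such matrices form a null set, about which genericity says nothing. How large can their sub-spark be?

The answer changes abruptly with the precision. Take a large square layer with 49% of its neurons active. Every binary weight matrix has sub-spark at most $2$, so not even one-sparse inputs are certified. A random ternary matrix has sub-spark at least $s-2$ with high probability, within three of the real optimum.

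**Main contributions:** We prove two obstructions that hold for every alphabet of $Q$ real numbers, including floating-point formats and learned codebooks. We then show that random weights on an evenly spaced grid match both. A layer needs $\log_2(M/s)+o(1)$ bits per weight, and beyond this point the only loss relative to real weights is an additive $\log_Q(N/s)+O(1)$. The obstructions are elementary, and most of the work lies in matching them.

### 1.1 Related Work

**Invertibility of ReLU networks:** Layer-wise inversion was proposed in [11] and combined with sparsity in [1]. Injectivity of a layer is characterized in [15] and related to full-spark frames in [6]. Thresholds for Gaussian weights are studied in [17, 19]. We know of no earlier study of the sub-spark over a finite alphabet.

**Spark of integer matrices:** Binary matrices of large spark are constructed in [4], with a constant-factor loss. For $n$ rows and integer entries of size $O(Q)$, Fukshansky, Needell and Sudakov [5] obtain full spark with $\Omega(\sqrt Q\,n)$ columns. Konyagin and Sudakov [10] construct $\Omega(Q^{n/(n-1)})$ columns, and prove the upper bound $O(Qn\sqrt{\log Q})$ for $n\ge\log Q$.

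**Singularity of discrete random matrices:** For fixed $Q$, the singularity probability is $(1/Q+o(1))^n$, by Tikhomirov [18] and Jain, Sah and Sawhney [8], improving on [3]. For growing $Q$, Karingula and Lovett [9] prove the bound $Q^{-cn}$.

For fixed $Q$, these results and a union bound give sub-spark $s+1$ once $Q>e^2MN/s^2$. That argument cannot reach the threshold $Q=M/s$. A submatrix with $s$ rows and just two columns is already rank deficient with probability at least $Q^{-s}$, and near the threshold there are more than $Q^s$ row subsets.

## 2 The Quantized Generative Model

### 2.1 Notations

We write $W^S$ for the rows of $W$ indexed by $S$. The spark of a matrix is the size of its smallest dependent set of columns, or $\infty$ if there is none. A vector is $k$-sparse if it has at most $k$ non-zeros. The letter $C$ denotes absolute constants that may change between occurrences, and $\log^+=\max(\log,0)$.

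### 2.2 Problem Statement

The generator of [1] is
$$x_1=\mathrm{ReLU}(W_0z),\qquad x_{i+1}=\mathrm{ReLU}(W_ix_i)\quad(1\le i<L),\qquad G(z)=\phi(W_Lx_L),$$
where $W_i\in\mathbb R^{n_{i+1}\times n_i}$ and $\phi$ is invertible. Let $s_i$ be the number of non-zeros of $x_i$, and put $s_{L+1}=n_{L+1}$.

**Definition 1 (sub-spark [1]).** $\operatorname{sub-spark}(W,s)=\min_{|S|=s}\operatorname{spark}(W^S)$.

Thus $\operatorname{sub-spark}(W,s)>r$ exactly when $Wx$ has fewer than $s$ zeros for every non-zero $r$-sparse $x$. The uniqueness theorem [1, Theorem 1] assumes that $2s_i<\operatorname{sub-spark}(W_i,s_{i+1})$ for $1\le i\le L$, and that any $s_1$ rows of $W_0$ have rank $n_0$. Its proof is unaffected by known biases, and for a hidden layer it establishes the following property.

**Definition 2 (Invertible Layer).** A matrix $W$ is *$(k,s)$-invertible* if, for every bias $b$, no two distinct non-negative $k$-sparse inputs $x$ produce the same output $\mathrm{ReLU}(Wx+b)$ with exactly $s$ non-zeros.

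This property holds whenever $\operatorname{sub-spark}(W,s)>2k$.

**Definition 3 (Grid).** A *$Q$-level grid*, for $Q\ge2$, is a set $\mathcal A=\{a+1,\dots,a+Q\}\subset[-Q,Q]$ with $2a\in\mathbb Z$. A *random grid matrix* has independent entries, uniform on $\mathcal A$.

Up to scaling, grids include sign weights, ternary weights and the usual fixed-point formats.

## 3 Limits on Uniqueness

We first ask what no choice of weights can achieve. Theorem 1, proved in Appendix A, bounds the sub-spark and exhibits actual collisions. Replacing the sub-spark by a finer certificate of $(k,s)$-invertibility therefore cannot remove either obstruction.

**Theorem 1 (Non-Uniqueness).** *Let $W\in\mathbb R^{M\times N}$ have at most $Q$ distinct entries, and let $1\le s\le M$.*

*(i) If $s\le M(1/Q-1/N)$, then $\operatorname{sub-spark}(W,s)\le2$ and $W$ is not $(1,s)$-invertible.*

*(ii) Suppose that $s>2Q$ and $N(1/Q-2/s)^t\ge s+2$ for an integer $0\le t\le s/2$. Then $\operatorname{sub-spark}(W,s)\le s+1-t$, and $W$ is not $(\lfloor(s-t)/2\rfloor+1,s)$-invertible.*

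In these collisions the bias only selects the active set, so the last layer needs none. If the alphabet contains both signs, one additional input neuron with weights from the same alphabet can replace it.

## 4 Uniqueness Guarantees

Our main result shows that these two obstructions are the only ones, up to an additive constant. Its proof is in Appendix B.

**Theorem 2 (Sub-Spark of Random Grid Matrices).** *There is an absolute constant $c_0\in(0,1)$ such that for every $\varepsilon\in(0,1]$ there are $s_*,c>0$ with the following property. Let $M,N\ge s\ge s_*$, let $Q\le\exp(s^{1/50})$, and let $t\ge0$ be an integer. Assume that*
$$s\ge(1+\varepsilon)\frac MQ,\qquad \frac{MN}{s^2}\le\min\{c_0Q^{t+1},\,Qs^{1/5}\}.\tag{1}$$
*Then, with probability at least $1-e^{-cs}$, a random $M\times N$ grid matrix satisfies*
$$\operatorname{sub-spark}(W,s)\ge s+1-t.$$
*If $Q$ and $t$ are fixed, $c_0$ may be any number below $e^{-2}$, with $s_*$ and $c$ depending also on $Q,t,c_0$.*

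The ternary example of the introduction is the case $Q=t=3$. The next three corollaries are derived in Appendix C.

**Corollary 1 (Optimal Sub-Spark).** *Fix $\varepsilon\in(0,1)$. Let $s$ be large, $M\ge s$, $2\le Q\le\sqrt s$ and $s+2\le N\le s^{6/5}$. Among $M\times N$ matrices with at most $Q$ distinct entries, let $\Sigma$ be the largest value of $\operatorname{sub-spark}(W,s)$, and let $k^*$ be the largest $k$ for which one of them is $(k,s)$-invertible.*

*(i) If $s\le(1-\varepsilon)M/Q$, then $\Sigma=2$ and $k^*=0$.*

*(ii) If $s\ge(1+\varepsilon)M/Q$, then both $\Sigma$ and $2k^*$ equal*
$$s-\log_Q(N/s)+O(1),$$
*with an absolute implied constant. If moreover $2Q^t\le N/s\le c_0Q^{t+1}s/M$ for an integer $t\ge0$, then $\Sigma=s+1-t$ exactly.*

For a whole generator we obtain a finite-precision form of [1, Corollary 1].

**Corollary 2 (Uniqueness for Quantized Generators).** *Fix $Q$ and $\varepsilon\in(0,1]$. Let $W_0,\dots,W_L$ be random grid matrices with $n_i\le n_{i+1}^{1.1}$, and let $n_*=\min_{i\ge1}n_i$ be large. With probability at least $1-(L+1)e^{-cn_*}$, where $c=c(Q,\varepsilon)>0$, the map $G$ is injective on the set of all latent vectors that satisfy:*

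*(i) $s_i\ge(1+\varepsilon)n_i/Q$ for $1\le i\le L$;*

*(ii) $s_{i+1}\ge2s_i+\log_Q^+(n_i/s_{i+1})+C$ for $1\le i\le L$;*

*(iii) $s_1\ge n_0+C$.*

Because our constants do not depend on $Q$, the case $M=s$ also improves the bounds of [5, 9, 10] in the following range.

**Corollary 3 (Singularity and Full Spark).** *Let $n$ be large and $Q\le\exp(n^{1/50})$. A random $n\times n$ grid matrix is singular with probability between $Q^{-n}$ and $(C/Q)^n$. For $n\le N\le c_0Qn$, some $n\times N$ grid matrix has all its $n\times n$ minors non-zero. If $n\ge4Q$, no such matrix exists for $N\ge2Q(n+2)$.*

## 5 Conclusions

In the range of Corollary 1, the doubling rule of [1] survives quantization, up to a logarithmic correction, when the fraction of active neurons exceeds $1/Q$. Below that fraction it fails entirely. Sparser layers therefore need more precise weights.

Our lower bounds concern layer-wise uniqueness over all sparse inputs. A particular generator may still be injective because its range avoids the collisions. The guarantees are asymptotic and noiseless.

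We have not found the largest admissible $N$, though for grids some polynomial restriction is necessary. A sum of $k=\lfloor s/4\rfloor$ columns takes at most $(kQ)^s$ values on $s$ rows. For $N=s^8$, $Q\le\sqrt s$ and large $s$, two such sums must coincide, so the sub-spark is at most $s/2$.

## Appendix A. Theorem 1: Proof

We use Plotkin's averaging argument [14]: among $\nu\ge Q$ strings over $Q$ symbols, two agree in at least a fraction $1/Q-1/\nu$ of the positions. Indeed, by Cauchy–Schwarz each position has at least $\nu^2/Q-\nu$ agreeing ordered pairs of distinct indices, out of fewer than $\nu^2$ pairs.

Any non-zero $v\in\ker W^S$ gives a collision. Its positive and negative parts satisfy $W^Sv^+=W^Sv^-$. A bias that is large and positive on $S$, and large and negative elsewhere, gives them equal outputs with support $S$.

(i) Two columns $i\ne i'$ agree on at least $s$ rows. Take $v=e_i-e_{i'}$.

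(ii) Fix any set $S$ of $s$ rows. Two of them agree on at least a fraction $1/Q-2/s$ of the columns. Keep only those columns, and discard one of the two rows. This can be done $t$ times, since at least $s/2$ rows always remain.

At least $s+2$ columns survive, and on them every discarded row duplicates a retained one. These columns of $W^S$ therefore have rank at most $d=s-t$, and the spark is at most $d+1$.

On $d+2$ of these columns, the kernel contains a plane. We finish with the sign argument behind the linear van Kampen–Flores theorem. On the unit circle of the plane, consider the vectors with more than $(d+2)/2$ positive entries, and those with more than $(d+2)/2$ negative entries. These two sets are open, disjoint and exchanged by negation, so they cannot cover the circle. For $v$ outside both, $v^+$ and $v^-$ are $(\lfloor d/2\rfloor+1)$-sparse. ∎

## Appendix B. Theorem 2: Proof

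We separate nearly sparse kernel vectors from spread ones, as in [16]. For the latter we adapt Tikhomirov's threshold scale and random rounding [18]; see also [12]. His "inversion of randomness" estimate is replaced by Lemma 2, a moment bound with explicit dependence on $Q$ at every scale. Sorting the terms of a moment by rank has a precedent in [2].

Throughout, $s$ is large. By taking the least $t$ allowed by (1), we may assume $t\le\log_2s$. Since $M\ge s$, (1) also gives $N\le Qs^{6/5}$. Put
$$r=s-t,\qquad \ell=\ln(Qs),\qquad m=\lfloor s/\ell^2\rfloor,\qquad r'=r-m.$$
Let $j$ be the largest even integer not exceeding $\sqrt{s/\ell}$, and let $\gamma=\ell^2/(Q\sqrt j)$. From $\ln s\le\ell\le2s^{1/50}$ we get
$$(m+t)\ell=o(s),\qquad j^2\ell\le s,\qquad \gamma\ge e^{-\ell},\qquad Qs^{1/5}\gamma=o(1).\tag{2}$$

Call a non-zero $r$-sparse vector $x$ *bad* if $Wx$ has at least $s$ zeros. We must show that with high probability there is no bad vector.

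### B.1 Peaked Vectors

Let $R_i$ be the Euclidean norm of $x$ after its $i$ largest entries in absolute value are deleted. Call $x$ *peaked* if $R_m\le e^{-3\ell}R_0$.

**Lemma 1 (Peaked Vectors).** *A peaked bad vector exists with probability at most $e^{o(s)}\,\mathbb P(\mathrm{Bin}(M,1/Q)\ge s)$.*

*Proof.* Normalize so that $\|x\|_\infty=1$. Form $v$ by keeping the $m$ largest entries and rounding them to the nearest multiples of $1/(8Qs)$. Every row $w$ satisfies
$$|\langle w,x-v\rangle|\le\tfrac18+Qs\,e^{-3\ell}<\tfrac12.$$
If $x$ is bad, at least $s$ rows thus have $|\langle w,v\rangle|<1/2$. Some entry of $v$ is $\pm1$. Conditioning on the other coordinates of $w$ shows that, for fixed $v$, each row does so with probability at most $1/Q$. There are at most $(N(16Qs+1))^m=e^{o(s)}$ choices of $v$. ∎

By (1) and Chernoff's inequality, this probability is at most $e^{-c_\varepsilon s}$ for some $c_\varepsilon>0$.

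### B.2 Spread Vectors

Suppose $x$ is not peaked, and is supported in a set $T$ of size $r$. Some $i<m$ satisfies $R_i^2-R_{i+1}^2\le(6\ell/m)R_i^2$, since otherwise $R_m^2\le e^{-6\ell}R_0^2$. Let $H$ index the $i$ largest entries, put $J=T\setminus H$, and rescale so that $R_i=\sqrt r$. The entries in $J$ then have squares at most $12\ell^3$, and $R_0\le e^{3\ell}\sqrt r$. Hence $x$ lies in
$$\Omega=\{x\in\mathbb R^T:\ \|x_H\|_\infty\le e^{4\ell}/4,\ \ \|x_J\|_\infty\le\ell^2/4,\ \ \|x_J\|_2=\sqrt r\}.$$

Fix $T$ and $H$. We also use the larger set
$$\Omega^+=\{y\in\mathbb R^T:\ \|y_H\|_\infty\le e^{4\ell},\ \ \|y_J\|_\infty\le\ell^2,\ \ \sqrt r/2\le\|y_J\|_2\le3\sqrt r\}.$$
For $w$ uniform on $\mathcal A^T$, put $\hat w=w/(Q\sqrt r)$, so that $\|\hat w\|_2\le1$. Define
$$F_\sigma(y)=\mathbb E_w\exp(-\pi\langle\hat w,y\rangle^2/\sigma^2),\qquad Y_\sigma=\{y\in\Omega^+:F_\sigma(y)\ge21\sigma\}.$$

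**Lemma 2 (Volume of Concentrated Vectors).** *For $0<\sigma\le1$,*
$$\operatorname{vol}(Y_\sigma)\le C^s\min\Big\{1,\ \max_{0\le d\le j}\sigma^{-d}\min(Q^{-d},\gamma)^{r'}\Big\}.$$

*Proof.* Let $\varphi(\theta)=\mathbb Ee^{2\pi i\theta\xi}$, with $\xi$ uniform on $\mathcal A$. The function $|\varphi|$ has period one, and
$$|\varphi(\theta)|^2\le(1+Q^2\theta^2/4)^{-1}\qquad(|\theta|\le1/2).\tag{3}$$
For $Q|\theta|\ge3/5$ this follows from $|\varphi(\theta)|\le1/(2Q|\theta|)$. Otherwise, with $\xi'$ an independent copy of $\xi$,
$$|\varphi(\theta)|^2=1-2\mathbb E\sin^2(\pi\theta(\xi-\xi'))\le1-\theta^2(Q^2-1)/3\le1-Q^2\theta^2/4.$$

Put $\eta=Q\sqrt r\,\sigma$ and $\theta_0=1/(2\ell^2)$. Fourier inversion gives
$$\frac{F_\sigma(y)}\sigma=Q\sqrt r\int_{\mathbb R}e^{-\pi\eta^2\theta^2}\prod_{i\in T}\varphi(\theta y_i)\,d\theta.$$
Let $U(y)$ be the contribution of $|\theta|>\theta_0$ to the right side. It is real, by symmetry in $\theta$.

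*Low frequencies.* Let $y\in\Omega^+$. Since $\ell^4\le r/20$, we can split $J$ into two parts, each carrying squared norm at least $r/10$. For $|\theta|\le\theta_0$, (3) then bounds the modulus of the product by $(1+Q^2\theta^2r/40)^{-1}$. These frequencies contribute at most $\pi\sqrt{40}<20$. Therefore $U\ge1$ on $Y_\sigma$.

*High frequencies.* Give $y_J$ the Gaussian density $e^{-\pi\|y_J\|_2^2}$, which is at least $e^{-9\pi r}$ on $\Omega^+$. The range of $y_H$ has volume at most $(2e^{4\ell})^m\le C^s$. Thus $\operatorname{vol}(\Omega^+)\le C^s$ and, since $j$ is even,
$$\operatorname{vol}(Y_\sigma)\le C^s\sup_{y_H}\mathbb E_{y_J}U^j.$$
Expand $U^j$ as an integral over $\Theta=\{\theta\in\mathbb R^j:\min_l|\theta_l|>\theta_0\}$. Each coordinate in $J$ contributes the factor
$$g(\theta)=\int e^{-\pi u^2}\prod_{l=1}^j\varphi(\theta_lu)\,du=\mathbb E_v\,e^{-\pi\langle\theta,v\rangle^2}\in[0,1],$$
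where $v$ is uniform on $\mathcal A^j$. The coordinates in $H$ contribute factors of modulus at most one. As $|J|\ge r'$,
$$\mathbb E_{y_J}U^j\le(Q\sqrt r)^j\int_\Theta e^{-\pi\eta^2\|\theta\|_2^2}g(\theta)^{r'}d\theta.\tag{4}$$

We bound $g$ in two ways. The first follows Halász [7]. By (3) and Bernoulli's inequality,
$$\int_{-1/2}^{1/2}|\varphi(u)|^j\,du\le\int_{\mathbb R}\frac{du}{1+jQ^2u^2/8}\le\frac9{Q\sqrt j}.$$
Also $\sum_{k\in\mathbb Z}e^{-\pi(u+k)^2/\theta_l^2}\le1+|\theta_l|$ for every $u$. Hölder's inequality and periodicity give, on $\Theta$,
$$g(\theta)\le\max_l\int e^{-\pi u^2}|\varphi(\theta_lu)|^j\,du\le\Big(1+\frac1{\theta_0}\Big)\frac9{Q\sqrt j}\le27\gamma.\tag{5}$$

For the second bound, let $d(\theta)$ be the codimension of the span of $\{v\in\mathcal A^j:|\langle\theta,v\rangle|\le s\}$. A subspace of codimension $d$ contains at most $Q^{j-d}$ points of $\mathcal A^j$, because some $j-d$ coordinates determine its vectors [13]. Since $j\ln Q\le s$,
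$$g(\theta)\le Q^{-d(\theta)}+e^{-\pi s^2}\le2Q^{-d(\theta)}.\tag{6}$$

If $d(\theta)=d$, there are $j-d$ independent vectors $v_l\in\mathcal A^j$ with $|\langle\theta,v_l\rangle|\le s$. There are at most $Q^{j^2}$ such lists. Each list has a maximal minor of modulus at least $2^{-j}$, as its entries lie in $\frac12\mathbb Z$. Integrating first over the $j-d$ coordinates of that minor gives at most $(4s)^j$. Integrating the Gaussian over the other $d$ coordinates gives $\eta^{-d}\le\sigma^{-d}$. Hence
$$\int_{d(\theta)=d}e^{-\pi\eta^2\|\theta\|_2^2}\,d\theta\le Q^{j^2}(4s)^j\sigma^{-d}.\tag{7}$$
Insert (5)–(7) into (4) and sum over $d$. The prefactors total $27^se^{O(j^2\ell)}\le C^s$. ∎

Now fix a set $S$ of $s$ rows, and let $A$ be the $S\times T$ submatrix of $W$ divided by $Q\sqrt r$. If $Ax=0$, then $x$ is orthogonal to a point of $\mathcal A^T$, so $F_\tau(x)\ge Q^{-r}$ for all $\tau$. There is thus a largest $\tau\in2^{\mathbb Z}$ with $F_\tau(x)\ge168\tau$.

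We call $\sigma(x)=4\tau$ the *scale* of $x$. It lies in $[Q^{-r}/84,\,1/42]$, so it takes at most $s\log_2Q+2$ values.

**Lemma 3 (From Kernel Vectors to Volume).** *For each such value $\sigma$,*
$$\mathbb P\big(\exists x\in\Omega:\ Ax=0,\ \sigma(x)=\sigma\big)\le C^s\sigma^{t+1}\operatorname{vol}(Y_\sigma).$$

*Proof.* Fix $A$ and $x$ as in the event, and let $\tau=\sigma/4$. Set $y=\lambda x+h$, where $\lambda$ is uniform on $[1,2]$ and $h$ is independent with density $\tau^{-r}e^{-\pi\|h\|_2^2/\tau^2}$. Integrating over $\lambda$ shows that the density of $y$ is at most $\tau^{1-r}/\|x\|_2\le\tau^{1-r}$. Each of the following four events has probability at least $7/8$.

(a) *$y\in\Omega^+$.* The coordinates of $h$ have variance $\tau^2/(2\pi)$, with $\tau\le1/168$. With the required probability, $\|h\|_2\le\sqrt r/2$ and $\|h\|_\infty\le\ell^2/2$.

(b) *$\pi\|Ay\|_2^2/\sigma^2\le s/4$.* We have $Ay=Ah$, and the rows of $A$ have norm at most one. The left side therefore has mean at most $s/32$.

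(c) *$F_\sigma(y)\le2688\sigma$.* For fixed $w$ and $\lambda$, put $\rho^2=\sigma^2+\tau^2\|\hat w\|_2^2\le(8\tau)^2$. Then
$$\mathbb E_h\,e^{-\pi\langle\hat w,y\rangle^2/\sigma^2}=\frac\sigma\rho\,e^{-\pi\lambda^2\langle\hat w,x\rangle^2/\rho^2}.$$
Thus $\mathbb EF_\sigma(y)\le F_{8\tau}(x)<336\sigma$, by the maximality of $\tau$.

(d) *$F_\sigma(y)\ge21\sigma$.* Let $\nu$ be the law of $w$ reweighted by $e^{-\pi\langle\hat w,x\rangle^2/\tau^2}/F_\tau(x)$. From $\langle\hat w,y\rangle^2\le8\langle\hat w,x\rangle^2+2\langle\hat w,h\rangle^2$ and Jensen's inequality,
$$F_\sigma(y)\ge F_\tau(x)\,e^{-X},\qquad X=\frac{\pi\,\mathbb E_\nu\langle\hat w,h\rangle^2}{8\tau^2}.$$
Since $\mathbb E_hX\le1/16$, we have $X\le1/2$ with probability at least $7/8$. In that case $F_\sigma(y)\ge84\tau=21\sigma$.

All four events hold with probability at least $1/2$, hence on a set of $y$ of volume at least $\tau^{r-1}/2$. The set $Y'=\{y\in Y_\sigma:F_\sigma(y)\le2688\sigma\}$ does not depend on $A$. On the event of the lemma we have shown that
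$$Z(A):=\int_{Y'}e^{-\pi\|Ay\|_2^2/\sigma^2}dy\ \ge\ \tfrac12e^{-s/4}(\sigma/4)^{r-1}.$$
The rows of $A$ are independent, so
$$\mathbb EZ=\int_{Y'}F_\sigma(y)^s\,dy\le(2688\sigma)^s\operatorname{vol}(Y_\sigma).$$
Markov's inequality completes the proof, as $s-r+1=t+1$. ∎

### B.3 The Union Bound

Let $\Delta=\max(Q^{-t-1},\gamma)$. We claim that
$$\sigma^{t+1}\operatorname{vol}(Y_\sigma)\le C^s\Delta^{r'}.$$
If $\sigma\le Q^{-r'}$, this follows from $\operatorname{vol}(Y_\sigma)\le C^s$. Otherwise, consider the terms in Lemma 2. Those with $d\le t$ give $\sigma^{t+1-d}\gamma^{r'}\le\gamma^{r'}$. Those with $d\ge t+1$ give
$$\sigma^{t+1}(\sigma^{-1}Q^{-r'})^d\le Q^{-(t+1)r'}.$$
This proves the claim.

By (2), $\Delta^{r'}\le\Delta^se^{(m+t)\ell}\le(C\Delta)^s$. Sum Lemma 3 over the scales and over the at most $(eM/s)^s(eN/s)^s2^s$ choices of $(S,T,H)$. We obtain
$$\mathbb P(\text{some bad vector is not peaked})\le\Big(C\Delta\frac{MN}{s^2}\Big)^s.\tag{8}$$
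By (1) and (2), this is at most $2^{-s}$ when $c_0$ is a small enough absolute constant. Together with Lemma 1, it proves the main assertion.

### B.4 The Constant for Fixed $Q$ and $t$

Let $c_0<e^{-2}$, and choose $\delta>0$ with $c_0e^{2+\delta(t+1)}<1$. Put $p=(e^\delta/Q)^s$. For $\sigma\ge p$ we have $\sigma^{-1}Q^{-r'}\le e^{-\delta s/2}$. Splitting the maximum in Lemma 2 at any fixed integer $D$ gives
$$\operatorname{vol}(Y_\sigma)\le C^s\max\{Q^{Ds}\gamma^{r'},\,e^{-\delta Ds/2}\}.$$
Here $\gamma\to0$, and there are only $e^{O_{Q,t}(s)}$ choices of $(S,T,H,\sigma)$. Take $D$ large. Lemmas 1 and 3 then show that, outside an event of exponentially small probability, every bad vector is non-peaked and has scale below $p$. Such a vector satisfies
$$\mathbb P_w(\langle w,x\rangle=0)\le F_{\sigma(x)}(x)<168p.\tag{9}$$

Suppose a bad vector lies in $\ker W^S$, and choose one with minimal support $T'$. The $S\times T'$ submatrix has rank $|T'|-1\le s-t-1$. We can therefore remove a set $R$ of $t+1$ rows and keep its kernel equal to the line through $x$.

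For fixed $(S,T',R)$, condition on the rows in $S\setminus R$, which determine this line. If it satisfies (9), the rows in $R$ are all orthogonal to it with probability at most $(168p)^{t+1}$. The sum over $(S,T',R)$ is at most
$$\Big(\frac{e^2MN}{s^2}\Big)^s(168sp)^{t+1}\le(168s)^{t+1}\big(c_0e^{2+\delta(t+1)}\big)^s,$$
which is exponentially small. ∎

## Appendix C. Corollaries 1–3: Proofs

*Corollary 1.* Part (i) follows from Theorem 1(i), since $Q/N\le s^{-1/2}$. The all-ones matrix attains $\Sigma=2$.

For the lower bounds in (ii), note that $M/s\le Q$. Theorem 2 thus applies with
$$t=\lceil\log_Q(N/(c_0s))\rceil\le\log_Q(N/s)+C.\tag{10}$$
For the upper bounds, suppose that $2Q^t\le N/s$. Then $t\le\log_2s$ and
$$N(1/Q-2/s)^t\ge2s(1-2/\sqrt s)^t\ge s+2,$$
so Theorem 1(ii) applies. Use the largest such $t\ge0$, or $t=0$ if there is none. Under the hypothesis for the exact value, both theorems apply with the same $t$. ∎

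*Corollary 2.* Apply Theorem 2 to each $W_i$ and each integer $s$ between $(1+\varepsilon)n_{i+1}/Q$ and $n_{i+1}$. Take $N=\max(n_i,s)$, appending independent columns if needed, and choose $t$ by (10). For large $n_*$ we have $N\le(Qs)^{1.1}\le s^{6/5}$. The failure probabilities sum to at most $(L+1)e^{-cn_*}$.

Suppose two latent vectors satisfying (i)–(iii) have the same output. If their layers $i+1$ coincide, the difference of their layers $i$ is annihilated by $s_{i+1}$ rows of $W_i$. By (ii) this difference is $(s_{i+1}-t)$-sparse, so it vanishes. Descending from $i=L$ to $i=1$, and using (iii) in the same way for $W_0$, shows that the latent vectors are equal. ∎

*Corollary 3.* The first two rows coincide with probability $Q^{-n}$. For the upper bound, take $M=N=s=n$ and $t=0$ in Lemma 1 and (8). Their proofs use (1) only through $t\le\log_2s$ and $N\le Qs^{6/5}$, and they give $e^{o(n)}Q^{-n}+(C/Q)^n$. The existence statement is Theorem 2 with $M=s=n$ and $t=0$. The non-existence statement is Theorem 1(ii) with $t=1$. ∎
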